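# Spectral Inference from Consensus Dynamics of Arbitrary Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network on $N$ nodes is observed through $M$ snapshots of independent consensus processes, each with its own unknown duration and rates. Segarra, Schaub and Jadbabaie showed that the sample covariance carries the Laplacian eigenvectors and their order. Their guarantee needs on the order of $\tau^{-4}\log N$ snapshots, where $\tau$ is a gap that shrinks exponentially as any one process runs longer. We remove this gap. For every weighted graph and all finite durations, a polynomial-time estimator returns the eigenvectors in order, with residual $O(s^{-1}\sqrt{N\log N/M})$, once $M\gtrsim N^2\log N$. Here $s$ is the smallest total diffusion of any snapshot, so longer processes never worsen the bound. A second estimator, not known to be efficient, recovers the eigenspaces without the logarithm and without the condition on $M$. A lower bound shows that the first rate is minimax optimal up to $\sqrt{\log N}$ and the second up to a constant. In the same model, the eigenvectors of the sample covariance can be inconsistent.

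## I. INTRODUCTION

Local averaging is among the simplest ways in which networked agents influence one another. Under the name of consensus, it serves both as a model of opinion formation and as a tool for distributed computation [1]. Often the states of the agents can be measured while their links cannot, and the network must be inferred from the states [2]. A common strategy first estimates the eigenvectors of the Laplacian and then searches for a sparse graph that agrees with them [3]. This paper concerns the first step.

The closest earlier work is that of Segarra, Schaub and Jadbabaie [4], where each snapshot comes from a different, unknown consensus process. They prove that the Laplacian eigenbasis asymptotically diagonalizes the sample covariance, and that the resulting diagonal is correctly ordered once $M\gtrsim\tau^{-4}\log N$. Here $\tau$ is an additive gap required of every process. Zhu et al. [5] extend that study. For identical processes, they bound the eigenvector error by a multiple of $\sqrt{N/M}$ divided by an additive gap of the covariance.

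Related statistical results need repeated draws from one distribution. This is the case for relative perturbation bounds [6], and for common principal components, where the data come in identically distributed groups [7], [8]. Tyler's estimator [9] tolerates a different scale in each sample, but its optimal error bounds [10], [11] assume a common shape matrix. Consensus snapshots may have $M$ different shapes, each observed once.

We show that this heterogeneity costs essentially nothing in the minimax sense. Our main result (Propositions 1 and 2) gives an orthonormal basis such that, with probability $1-\delta$,

$$\max_i\|L\hat v_i-\lambda_i\hat v_i\|\le \frac Cs\sqrt{\frac{N\log(N/\delta)}{M}},$$

provided $M\ge CN^2\log(N/\delta)$. No eigengap and no upper bound on the durations are assumed. Under the hypothesis of [4], the sample size falls from $\tau^{-4}\log N$ to $N\tau^{-2}\log N\le 2\tau^{-3}\log N$. The conclusion is also stronger, since it concerns the computed eigenvectors.

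The estimator runs Tyler's iteration on fresh batches, starting from a Forster transform [12], [13]. Thompson's metric has been used for such iterations before [14], and the Gaussian integral in Lemma 2 is familiar from spatial sign covariances [15]. The new point is that the expected iteration contracts, at a universal rate, toward the *cone* of matrices with the correct eigenvectors and relative gaps. Our second estimator is inspired by matrix depth [16] and by tournaments [17].

Section II collects background and Section III states the problem. Section IV contains the estimators, their analysis and the lower bound. Section V gives two examples on which the sample covariance fails, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the positive semidefinite order. The letters $C,C_0,c$ denote positive absolute constants, and $C,c$ may change between occurrences. Throughout, $N\ge2$ and $0<\delta\le1/2$.

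## II. PRELIMINARIES

**Networks.** The Laplacian $L\neq0$ of a weighted undirected network is a symmetric matrix with nonpositive off-diagonal entries and $L\mathbf 1=0$. Its eigenvalues $0=\lambda_1\le\dots\le\lambda_N$ may repeat. We fix an orthonormal eigenbasis $V=[v_1,\dots,v_N]$ and write $P_i=\sum_{j\le i}v_jv_j^\top$.

**Thompson's metric.** For $A,B\succ0$, let $d(A,B)$ be the least $r\ge 0$ with $e^{-r}B\preceq A\preceq e^rB$. This is a metric with compact balls. Since the logarithm is operator monotone [18],

$$\|\log A-\log B\|\le d(A,B).\tag{1}$$

**Normalized outer products.** For $\Sigma\succ0$, set

$$R(y,\Sigma)=\frac{yy^\top}{y^\top\Sigma^{-1}y},\qquad R(0,\Sigma)=0 .$$

Then $0\preceq R(y,\Sigma)\preceq\Sigma$. As a function of $\Sigma$, this matrix is order preserving and homogeneous of degree one. Given $n\ge N$ vectors $y_k$, every $N$ of which are linearly independent, one can find $\Sigma\succ0$ with

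$$d\Big(\Sigma,\ \frac Nn\sum_kR(y_k,\Sigma)\Big)\le10^{-3}.\tag{2}$$

Indeed, take $\Sigma=(A^\top A)^{-1}$, where $A$ is an approximate Forster transform. The randomized algorithm of [13, Theorem 1.5] computes one in a number of arithmetic operations polynomial in $n$ and $N$ alone. Since (2) can be checked, we repeat it until it succeeds.

**Concentration.** Let $X_k\succeq0$ be independent $N\times N$ matrices with $S=\mathbb E\sum_kX_k\succ0$ and $X_k\preceq\varrho S$. The matrix Chernoff inequality [19], applied after congruence by $S^{-1/2}$, gives

$$\mathbb P\Big(d\big(\textstyle\sum_kX_k,S\big)>x\Big)\le2Ne^{-x^2/(12\varrho)},\qquad 0<x\le1.\tag{3}$$

We also use the family $\mathcal A$ of sets $\{z:(a^\top z)^2+(b^\top z)^2<(w^\top z)^2\}$, with $a,b,w\in\mathbb R^N$. Membership is decided by the sign of a quadratic polynomial in $3N$ parameters. By Warren's bound [20], $\mathcal A$ picks out at most $(Cn/N)^{3N}$ subsets of any $n\ge3N$ points. In particular, its VC dimension is $O(N)$.

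## III. PROBLEM FORMULATION

Think of a survey of opinions on $M$ topics, some raised yesterday and others discussed for years. Following [4], we observe

$$y_k=h_k(L)x_k,\qquad h_k(\lambda)=\prod_{t=1}^{T_k}\big(1-\alpha^{(k)}_t\lambda\big),\qquad k=1,\dots,M.\tag{4}$$

The inputs $x_k\sim\mathcal N(0,\sigma^2I)$ are independent. The durations $1\le T_k<\infty$ and the rates $0<\alpha_t^{(k)}<1/\lambda_N$ are deterministic and arbitrary. The inputs, durations, rates and $\sigma$ are all unknown. We want to estimate $v_1,\dots,v_N$, in this order.

Let $S_M=\frac1M\sum_ky_ky_k^\top$. Proposition 1 of [4] says that the off-diagonal entries of $V^\top S_MV$ tend to zero. Proposition 2 of [4] says that its diagonal is decreasing, with probability $1-\delta$, once $M\ge8\beta^2\tau^{-4}\log(2N/\delta)$ for a certain $\beta\ge2$. Its proof assumes that

$$h_k(\lambda_j)-h_k(\lambda_{j+1})>\tau\quad\text{for all }k,j.\tag{5}$$

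Call $s_k=\sum_t\alpha_t^{(k)}$ the *total diffusion* of snapshot $k$, and let $s=\min_ks_k$. Since $0<h_k(\lambda_j)\le e^{-s_k\lambda_j}$, assumption (5) forces

$$\tau<\frac1{N-1},\qquad \tau<\exp\big(-\lambda_{N-1}\max_ks_k\big).\tag{6}$$

One late snapshot is thus enough to make that sample bound exponentially large.

We work instead with the logarithmic gaps

$$\gamma_{k,j}=\log\frac{h_k(\lambda_j)}{h_k(\lambda_{j+1})},\qquad\gamma_j=\min_k\gamma_{k,j},$$

which are allowed to vanish. Because $-(\log h_k)'\ge s_k$ on $[0,\lambda_N]$, we always have

$$\gamma_{k,j}\ge s_k(\lambda_{j+1}-\lambda_j).\tag{7}$$

If (5) holds, then also $\gamma_j\ge\tau$, since the logarithm has slope at least one on $(0,1]$.

## IV. SPECTRAL INFERENCE FROM CONSENSUS

The covariances $K_k=\sigma^2h_k(L)^2$ can be arbitrarily far apart, but they all lie in the cone

$$\mathcal K=\big\{V\operatorname{diag}(a)V^\top:\ a_j>0,\ \ a_j\ge e^{2\gamma_j}a_{j+1}\big\}.$$

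Any member of $\mathcal K$ has the desired eigenvectors in the desired order. We therefore only seek a matrix $\Sigma$ for which

$$D(\Sigma)=\min_{A\in\mathcal K}d(\Sigma,A)$$

is small. Note that $\mathcal K$ is closed under positive combinations, under $(A,B)\mapsto(A^{-1}+B^{-1})^{-1}$, and under $(A,B)\mapsto(AB)^{1/2}$.

Section IV-A constructs such a matrix, and Section IV-B draws the consequences for its eigenvectors. Section IV-C treats smaller samples, and Section IV-D proves optimality.

### A. Inferring a matrix close to the cone

We begin with a scalar inequality.

**Lemma 1.** *Let $\theta_1,\dots,\theta_N>0$ have maximum $\theta^*$, and set*

$$Z(t)=\prod_{m=1}^N(1+t\theta_m)^{-1/2},\qquad\psi(b)=\int_0^\infty\frac{Z(t)}{1+tb}\,dt .$$

*If $0<b\le b'\le e^{1/2}\theta^*$, then $\psi(b)\le(b'/b)^{3/4}\psi(b')$.*

*Proof.* It suffices to show that $-b\psi'(b)/\psi(b)\le3/4$ for $b\le e^{1/2}\theta^*$. This quantity equals one minus the mean of $(1+tb)^{-1}$ under the density proportional to $Z(t)/(1+tb)$.

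Put $\theta=e^{-1/2}b\le\theta^*$. Both $Z(t)(1+t\theta)^{1/2}$ and $(1+tb)^{-1}$ are nonincreasing in $t$. By Chebyshev's association inequality, replacing $Z(t)$ by $(1+t\theta)^{-1/2}$ can only lower the mean. Moreover,

$$(1+tb)^{-1/2}\le(1+t\theta)^{-1/2}\le e^{1/4}(1+tb)^{-1/2}.$$

Hence the mean is at least

$$e^{-1/4}\,\frac{\int_0^\infty(1+tb)^{-5/2}dt}{\int_0^\infty(1+tb)^{-3/2}dt}=\frac{e^{-1/4}}3>\frac14.\qquad\blacksquare$$

Define the deterministic maps $f_k(\Sigma)=\mathbb E\,R(y_k,\Sigma)$. The next lemma is the core of the argument. Its constants do not depend on the covariances.

**Lemma 2.** *Let $F=\sum_kw_kf_k$, where the $w_k\ge0$ are not all zero, and let $\Sigma\succ0$.*

*(a) If $D(\Sigma)\le1/4$, then $D(F(\Sigma))\le\frac34D(\Sigma)$.*

*(b) If $d(\Sigma,F(\Sigma))\le1/16$, then $D(\Sigma)\le1/4$.*

*Proof.* Let $Z_k,\psi_k,\theta_k^*$ be the objects of Lemma 1 for the eigenvalues of $K_k^{1/2}\Sigma^{-1}K_k^{1/2}$. Keeping them fixed, define for $A\succ0$

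$$\begin{aligned}\Phi(A)&=\frac12\sum_kw_k\int_0^\infty Z_k(t)\,(K_k^{-1}+tA^{-1})^{-1}dt\\&=\frac12\sum_kw_kK_k^{1/2}\,\psi_k\big(K_k^{1/2}A^{-1}K_k^{1/2}\big)\,K_k^{1/2}.\end{aligned}\tag{8}$$

The identities $1/q=\frac12\int_0^\infty e^{-tq/2}dt$ and

$$\mathbb E\big[y_ky_k^\top e^{-t\,y_k^\top\Sigma^{-1}y_k/2}\big]=Z_k(t)\,(K_k^{-1}+t\Sigma^{-1})^{-1}$$

show that $\Phi(\Sigma)=F(\Sigma)$. By (8), the map $\Phi$ is continuous and order preserving, sends $\mathcal K$ into itself, and satisfies

$$\Phi(xA)\prec x\,\Phi(A)\quad\text{for }x>1.\tag{9}$$

Write $\kappa_{kj}=v_j^\top K_kv_j$.

(a) Let $r=D(\Sigma)$, attained at $A=V\operatorname{diag}(a)V^\top\in\mathcal K$. The matrices $A_\pm=\Phi(e^{\pm r}A)$ lie in $\mathcal K$, and $A_-\preceq F(\Sigma)\preceq A_+$. Their eigenvalues on $v_j$ are

$$\frac12\sum_kw_k\kappa_{kj}\,\psi_k\big(e^{\mp r}\kappa_{kj}/a_j\big).$$

From $A^{-1}\preceq e^r\Sigma^{-1}$ we get $\kappa_{kj}/a_j\le e^r\theta_k^*$. Both arguments of $\psi_k$ are therefore at most $e^{2r}\theta_k^*\le e^{1/2}\theta_k^*$, and Lemma 1 gives $A_+\preceq e^{3r/2}A_-$. Thus $(A_+A_-)^{1/2}\in\mathcal K$ is within distance $3r/4$ of $F(\Sigma)$.

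(b) By the second line of (8) and Lemma 1,

$$\Phi(e^{1/4}\Sigma)\preceq e^{3/16}F(\Sigma)\preceq e^{1/4}\Sigma,\qquad\Phi(e^{-1/4}\Sigma)\succeq e^{-3/16}F(\Sigma)\succeq e^{-1/4}\Sigma .$$

So $\Phi$ maps the compact convex set $\{A:d(A,\Sigma)\le1/4\}$ into itself. By Brouwer's theorem it has a fixed point $A$ there. We show that $A\in\mathcal K$.

First, $A$ is the only positive definite fixed point. Let $B$ be any such point, and let $x$ be least with $A\preceq xB$. If $x>1$, then (9) gives $A\preceq\Phi(xB)\prec xB$, contradicting minimality. Hence $A\preceq B$, and by symmetry $A=B$.

Next, $\Phi$ commutes with conjugation by each reflection $I-2v_jv_j^\top$. By uniqueness, $A$ is invariant under these conjugations, so $A=V\operatorname{diag}(a)V^\top$. The fixed-point equation becomes

$$1=\frac12\sum_kw_k\int_0^\infty\frac{Z_k(t)}{a_j/\kappa_{kj}+t}\,dt\qquad\text{for every }j.$$

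If $a_j<e^{2\gamma_j}a_{j+1}$, then $a_j/\kappa_{kj}<a_{j+1}/\kappa_{k,j+1}$ for all $k$, so the equations for $j$ and $j+1$ cannot both hold. Therefore $A\in\mathcal K$. $\blacksquare$

To use part (b), we must pass from the empirical relation (2) to its expected version. This requires a bound that is uniform in $\Sigma$.

**Lemma 3.** *Let $z_1,\dots,z_M$ be independent random vectors in $\mathbb R^N$, with $M\ge2N$, and let $0<\epsilon\le1/3$. Put $X(\Sigma)=\sum_kR(z_k,\Sigma)$ and $\bar X(\Sigma)=\mathbb EX(\Sigma)$. With probability at least $1-\delta$, for all $\Sigma\succ0$,*

$$\pm\big(X(\Sigma)-\bar X(\Sigma)\big)\preceq3\epsilon X(\Sigma)+C\epsilon^{-2}\big(N\log M+\log(1/\delta)\big)\Sigma .$$

*Proof.* We first derive a relative VC inequality, by the classical symmetrization argument [21]. For $E\in\mathcal A$, let $n_E$ count the $z_k$ in $E$, let $m_E=\mathbb En_E$, and let $n'_E$ be the count for an independent copy of the sample. Since $\operatorname{Var}n'_E\le m_E$, we have $\mathbb E(\sqrt{n_E'}-\sqrt{m_E})^2\le1$. So $|\sqrt{n_E'}-\sqrt{m_E}|\le\sqrt2$ with probability at least $1/2$, and

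$$\mathbb P\Big(\sup_E\big|\sqrt{n_E}-\sqrt{m_E}\big|>r+\sqrt2\Big)\le2\,\mathbb P\Big(\exists E:\ |n_E-n_E'|>r\sqrt{n_E+n_E'}\Big).$$

Swap each $z_k$ with its copy by a fair coin. This preserves the joint law and the sum $n_E+n'_E$. Given the points, $n_E-n_E'$ becomes a sum of at most $n_E+n_E'$ independent signs. By Hoeffding's inequality and Warren's bound, the right side is at most $4(CM)^{3N}e^{-r^2/2}$.

Consequently, with probability $1-\delta$, we have $|\sqrt{n_E}-\sqrt{m_E}|\le\rho$ for all $E$, where $\rho^2=C(N\log M+\log(1/\delta))$. On this event,

$$|n_E-m_E|\le2\rho\sqrt{n_E}+\rho^2\le\epsilon n_E+2\rho^2/\epsilon .\tag{10}$$

Now fix $\Sigma$ and $u$ with $u^\top\Sigma u=1$, and put $\xi(z)=u^\top R(z,\Sigma)u\in[0,1]$. Choose a random $E\in\mathcal A$ by taking $w=\sqrt{2\epsilon}\,u$ and independent $a,b\sim\mathcal N(0,\Sigma^{-1})$. For fixed $z\ne0$,

$$\mathbb P_{a,b}(z\in E)=\mathbb P\big(\chi_2^2<2\epsilon\xi(z)\big)=1-e^{-\epsilon\xi(z)}.$$

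This lies between $\epsilon(1-\epsilon)\xi(z)$ and $\epsilon\xi(z)$, and these bounds also hold for $z=0$. Write $x=u^\top X(\Sigma)u$ and $\bar x=u^\top\bar X(\Sigma)u$. Averaging (10) over $a,b$ and dividing by $\epsilon$ gives

$$(1-\epsilon)^2x-\frac{2\rho^2}{\epsilon^2}\le\bar x\le\frac{(1+\epsilon)x+2\rho^2/\epsilon^2}{1-\epsilon}.$$

Hence $|x-\bar x|\le3\epsilon x+3\rho^2/\epsilon^2$, as required. $\blacksquare$

We can now describe the estimator. Set

$$\eta=\sqrt{N\log(N/\delta)/M},\qquad J=\lceil4\log(1/\eta)\rceil .$$

1. Give each snapshot an independent random label $\ell_k$. Label $0$ has probability $q_0=1/4$, and label $n\in\{1,\dots,J\}$ has probability $q_n=\frac1{8(J+1-n)^2}$. Label $J+1$ takes the remaining probability, which exceeds $1/2$.
2. Compute $\Sigma_0$ satisfying (2) for the snapshots with label $0$.
3. For $n=1,\dots,J$, set $\Sigma_n=G_n(\Sigma_{n-1})$, where
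$$G_n(\Sigma)=\frac N{q_nM}\sum_{k:\,\ell_k=n}R(y_k,\Sigma).$$
4. Return $\hat\Sigma=\Sigma_J$, or the identity if some step is undefined.

The procedure uses only the snapshots and $\delta$. Its expected number of arithmetic operations is polynomial in $N$ and $M$, whatever the durations.

**Proposition 1.** *In model (4), if $M\ge C_0N^2\log(N/\delta)$, then $D(\hat\Sigma)\le C\eta$ with probability at least $1-\delta$.*

*Proof.* For $0\le n\le J+1$, let $p_n=\mathbb P(\ell_k\ge n)\ge1/2$ and

$$F_n(\Sigma)=\frac N{p_nM}\sum_{k:\,\ell_k\ge n}f_k(\Sigma).$$

For $1\le n\le J$, put $\eta_n=28(J+1-n)^2\eta$. If $C_0$ is large, then $\eta$ is small and $\sum_n\eta_n\le28J^3\eta\le1/16$. Let $\beta_n=\frac1{16}+3\sum_{i=1}^n\eta_i\le\frac14$. We show by induction that, outside events of total probability at most $\delta$,

$$D(\Sigma_n)\le\tfrac14,\qquad F_{n+1}(\Sigma_n)\succeq e^{-\beta_n}\Sigma_n .\tag{11}$$

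*Initial step.* By Hoeffding's inequality, with probability $1-\delta/8$ the number of labels equal to $0$ is within a factor $e^{0.001}$ of $M/4$. The snapshots are almost surely in general position, since each $K_k\succ0$. Thus $\Sigma_0$ exists and $d(\Sigma_0,G_0(\Sigma_0))\le0.002$, where $G_0$ is defined as in step 3.

Apply Lemma 3 to $z_k=\mathbf 1\{\ell_k=0\}y_k$, with $\epsilon=0.001$ and failure probability $\delta/8$. Do so twice, once unconditionally and once given the labels. The expectation of $G_0$ is $F_0$ in the first case, and $F'=\frac{4N}M\sum_{\ell_k=0}f_k$ in the second. After multiplication by $4N/M$, the last term in Lemma 3 is at most $0.001\,\Sigma$, by the assumption on $M$.

Hence both $F_0(\Sigma_0)$ and $F'(\Sigma_0)$ lie between $0.99\,\Sigma_0$ and $1.01\,\Sigma_0$. Since $F_1=(4F_0-F')/3$, we obtain $d(\Sigma_0,F_1(\Sigma_0))\le1/16$. Together with Lemma 2(b), this proves (11) for $n=0$.

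*Inductive step.* Assume (11) for $n-1$, and put $m=J+1-n$. Condition on the index sets and snapshots of batches $0,\dots,n-1$, and on the randomness of step 2. This fixes $\Sigma_{n-1}$ and

$$S=F_n(\Sigma_{n-1})\succeq\Sigma_{n-1}/2 .$$

The remaining pairs $(\ell_k,y_k)$ are still independent. Each remaining label equals $n$ with probability $q_n/p_n$ and exceeds $n$ with probability $p_{n+1}/p_n$.

It follows that each of $G_n(\Sigma_{n-1})$ and $F_{n+1}(\Sigma_{n-1})$ is a sum of independent positive semidefinite matrices with total mean $S$. Every summand is at most $\frac N{q_nM}\Sigma_{n-1}\preceq\frac{16m^2N}MS$. By (3),

$$d(\Sigma_n,S)\le\eta_n,\qquad d\big(F_{n+1}(\Sigma_{n-1}),S\big)\le\eta_n,\tag{12}$$

except with probability at most $4N(\delta/N)^{4m^2}\le16^{-m}\delta$. Lemma 2(a) then gives

$$D(\Sigma_n)\le\tfrac34D(\Sigma_{n-1})+\eta_n\le\tfrac14 .\tag{13}$$

Also, $\Sigma_n\succeq e^{-\eta_n-\beta_{n-1}}\Sigma_{n-1}$. Since $F_{n+1}$ is order preserving and homogeneous, (12) yields

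$$F_{n+1}(\Sigma_n)\succeq e^{-\eta_n-\beta_{n-1}}F_{n+1}(\Sigma_{n-1})\succeq e^{-3\eta_n-\beta_{n-1}}\Sigma_n .$$

This completes the induction. The total failure probability is at most $3\delta/8+\delta/15<\delta$.

Finally, iterate (13) and use $(3/4)^J\le\eta$ to get

$$D(\Sigma_J)\le\frac\eta4+28\eta\sum_{m\ge1}m^2(3/4)^{m-1}\le C\eta .\qquad\blacksquare$$

The proof never shows that $\Sigma_n$ approaches a particular matrix. The iterates may drift along the cone, which is harmless for the eigenvectors.

### B. Inferring the eigenvectors and their order

Let $\hat v_1,\dots,\hat v_N$ be orthonormal eigenvectors of $\hat\Sigma$, listed by decreasing eigenvalue. Put $\hat P_i=\sum_{j\le i}\hat v_j\hat v_j^\top$ and $\hat B=V^\top\hat\Sigma V$. For $i<j$, let $\Gamma_{ij}=\Gamma_{ji}=\gamma_i+\dots+\gamma_{j-1}$. We set $\Gamma_{ii}=0$ and $\gamma_0=\gamma_N=\infty$, and read a bound with zero denominator as vacuous.

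**Proposition 2.** *Let $M\ge C_0N^2\log(N/\delta)$ and $r=C\sqrt{N\log(N/\delta)/M}$. For every Laplacian and all durations and rates in (4), the following hold simultaneously for all indices, with probability at least $1-\delta$.*

*(a) $\|L\hat v_i-\lambda_i\hat v_i\|\le r/s$.*

*(b) $\sin\angle(\hat v_i,v_i)\le r/\min(\gamma_{i-1},\gamma_i)$ and $\|\hat P_i-P_i\|\le r/\gamma_i$.*

*(c) For $i<j$, we have $|\hat B_{ij}|\le r\,(\hat B_{ii}\hat B_{jj})^{1/2}$ and $\hat B_{ii}\ge e^{2(\Gamma_{ij}-r)}\hat B_{jj}$.*

*Proof.* Proposition 1 provides $A=V\operatorname{diag}(a)V^\top\in\mathcal K$ with $d(\hat\Sigma,A)\le r$. By (1) and Weyl's inequality, the $i$th largest eigenvalue of $\log\hat\Sigma$ is within $r$ of $\log a_i$. Thus $\|(\log A-(\log a_i)I)\hat v_i\|\le2r$. Since $|\log a_j-\log a_i|\ge2\Gamma_{ij}$,

$$\sum_j\Gamma_{ij}^2\,(v_j^\top\hat v_i)^2\le r^2 .\tag{14}$$

By (7), $\Gamma_{ij}\ge s|\lambda_i-\lambda_j|$, so (14) gives (a). It also gives the first part of (b).

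The second part of (b) is trivial if $i=N$ or $r\ge\gamma_i$. Otherwise, the top $i$ eigenvalues of $\log\hat\Sigma$ exceed the bottom $N-i$ eigenvalues of $\log A$ by at least $2\gamma_i-r\ge\gamma_i$, and the Davis–Kahan theorem [18] applies.

For (c), the matrix with entries $\hat B_{ij}/\sqrt{a_ia_j}$ has its spectrum in $[e^{-r},e^r]$. Its diagonal lies in the same interval, which gives the second claim. Each of its $2\times2$ principal submatrices has condition number at most $e^{2r}$. By Wielandt's inequality, the corresponding correlation is at most $\tanh r\le r$ in absolute value. $\blacksquare$

Part (c) is a finite-sample, multiplicative form of both propositions of [4], with $\hat\Sigma$ in place of $S_M$. For a direct comparison, assume (5). Then $\gamma_j\ge\tau$, and $N\le2/\tau$ by (6). So for $0<\epsilon<1$,

$$M\ge C\,\frac{N}{\epsilon^2\tau^2}\log\frac N\delta\tag{15}$$

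implies the condition on $M$ in Proposition 2. With this many snapshots, the diagonal of $\hat B$ is strictly decreasing and $\sin\angle(\hat v_i,v_i)\le\epsilon$ for every $i$.

Part (a) also gives $\|L-\hat V\operatorname{diag}(\lambda)\hat V^\top\|_{\mathrm F}\le\sqrt N\,r/s$. This bounds the template mismatch that the convex program of [4] must tolerate when it is given $\hat V$.

### C. Inferring eigenspaces from fewer snapshots

If computation is not a concern, both the logarithm and the condition on $M$ can be dropped. The worst gap over the snapshots can also be replaced by an average,

$$\bar\gamma_i=\frac1M\sum_k\min(1,\gamma_{k,i}).$$

Let the snapshots vote on which of two directions has the larger variance:

$$W(u',u)=\frac1M\sum_k\operatorname{sign}\big(|u'^\top y_k|-|u^\top y_k|\big).$$

For a subspace $U$ of dimension $1\le i<N$, let $Q(U)$ be the supremum of $W(u\cos\phi+w\sin\phi,\,u)$ over $\phi\in\mathbb R$ and unit vectors $u\in U$, $w\in U^\perp$. The function $Q$ takes finitely many values. Let $\tilde U_i$ minimize it among $i$-dimensional subspaces, and let $\tilde P_i$ be the projector onto $\tilde U_i$.

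**Proposition 3.** *In model (4), for every $M\ge1$, with probability at least $1-\delta$ and for all $1\le i<N$,*

$$\|\tilde P_i-P_i\|\le\frac C{\bar\gamma_i}\sqrt{\frac{N+\log(1/\delta)}M}.$$

*Proof.* Each sign in $W$ is a difference of indicators of two sets in $\mathcal A$. Symmetrization, the entropy integral for VC classes and the bounded differences inequality [22] require independence only. They give, with probability $1-\delta$,

$$\sup_{u',u}|W(u',u)-\mathbb EW(u',u)|\le\epsilon:=C\sqrt{(N+\log(1/\delta))/M}.$$

Define $\bar Q$ like $Q$, with $\mathbb EW$ in place of $W$, and let $U_i$ be the range of $P_i$.

Take unit vectors $u\in U_i$ and $w\in U_i^\perp$, and put $u'=u\cos\phi+w\sin\phi$. Then $u'^\top K_ku'\le u^\top K_ku$. So the Gaussian variables $(u'-u)^\top y_k$ and $(u'+u)^\top y_k$ have nonpositive covariance, and the sign of their product has nonpositive mean. Hence $\bar Q(U_i)\le0$, and therefore $\bar Q(\tilde U_i)\le2\epsilon$.

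Let $\theta$ be the largest principal angle between $\tilde U_i$ and $U_i$, so that $\sin\theta=\|\tilde P_i-P_i\|$. We may assume $\theta>0$. The CS decomposition [18] gives unit vectors $a\in U_i$ and $b\in U_i^\perp$ with

$$u=a\cos\theta+b\sin\theta\in\tilde U_i,\qquad w=-a\sin\theta+b\cos\theta\in\tilde U_i^\perp .$$

Since $a=u\cos\theta-w\sin\theta$, we have $\mathbb EW(a,u)\le\bar Q(\tilde U_i)\le2\epsilon$.

The variables $a^\top y_k$ and $b^\top y_k$ are independent. Their ratio $b^\top y_k/a^\top y_k$ is Cauchy with scale $e^{-g_k}$, for some $g_k\ge\gamma_{k,i}$. The event $|a^\top y_k|>|u^\top y_k|$ says that this ratio lies in $(-\cot\frac\theta2,\tan\frac\theta2)$. Its probability is

$$\frac1\pi\Big[\arctan\big(e^{g_k}\tan\tfrac\theta2\big)+\arctan\big(e^{g_k}\cot\tfrac\theta2\big)\Big]=\frac12+\frac1\pi\arctan(\sin\theta\,\sinh g_k).$$

Using $\arctan x\ge\frac\pi4\min(1,x)$ for $x\ge0$, we get $\mathbb EW(a,u)\ge\frac12\bar\gamma_i\sin\theta$. Thus $\sin\theta\le4\epsilon/\bar\gamma_i$. $\blacksquare$

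Both estimators depend on a snapshot only through its direction. Propositions 1–3 therefore hold unchanged for independent inputs with arbitrary rotation-invariant laws that put no mass at zero. The inputs may have different powers and heavy tails.

### D. Optimality of the rates

The next result shows that these rates cannot be improved in general, even when all the processes are identical and known.

**Proposition 4.** *Let $N\ge C$, $M\ge1$, $s>0$ and $0<\Delta\le\min(\frac13,\frac1{2s})$. There is a schedule of rates with total diffusion $s$, shared by all snapshots, and a finite family of Laplacians with spectrum $(0,1-\Delta,1,\dots,1)$, for which $\bar\gamma_2=\gamma_2\in[s\Delta,2s\Delta]$ and the following holds. For any matrix estimator $\hat P$ and any unit-vector estimator $\hat v$, each of the inequalities*

$$\|\hat P-P_2\|\ge c\min\Big(1,\frac1{\gamma_2}\sqrt{\frac NM}\Big),\qquad\|L\hat v-\lambda_2\hat v\|\ge c\min\Big(\Delta,\frac1s\sqrt{\frac NM}\Big)$$

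*holds with probability at least $1/2$ for some member of the family.*

*Proof.* Use $T=\lceil2s\rceil$ steps of rate $\alpha=s/T\le1/2$. For the stated spectrum,

$$\gamma:=\gamma_2=T\log\Big(1+\frac{\alpha\Delta}{1-\alpha}\Big)\in[s\Delta,2s\Delta],\qquad\text{so }\gamma\le1 .$$

Let $p=\lfloor N/4\rfloor$ and $0<\epsilon\le1/2$. By the Varshamov–Gilbert bound [23], there are at least $2^{p/8}$ vectors $\omega\in\{\pm1\}^p$ with pairwise Hamming distances at least $p/8$. For each of them, define

$$u_\omega=\frac1{\sqrt{2p}}\Big(\sqrt{1-\epsilon^2}\,\mathbf 1_p,\ -\sqrt{1-\epsilon^2}\,\mathbf 1_p,\ \epsilon\omega,\ -\epsilon\omega,\ \mathbf 0_{N-4p}\Big),$$

$$L_\omega=I-\tfrac1N\mathbf 1\mathbf 1^\top-\Delta u_\omega u_\omega^\top .$$

The unit vector $u_\omega$ is orthogonal to $\mathbf 1$, and its squared entries are at most $1/(2p)\le3/N$. So $L_\omega$ is a Laplacian with the stated spectrum and $v_2=u_\omega$. For distinct members, $u_\omega^\top u_{\omega'}\in[1-2\epsilon^2,1-\epsilon^2/4]$. The angle $\theta$ between them therefore satisfies $\epsilon/2\le\sin\theta\le2\epsilon$, and their projectors $P_2$ are at distance $\sin\theta$.

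On $\mathbf 1^\perp$, the covariance of a snapshot is a fixed multiple of $I+(e^{2\gamma}-1)u_\omega u_\omega^\top$. The Kullback–Leibler divergence between two members is thus

$$2M\sinh^2\gamma\,\sin^2\theta\le12M\gamma^2\epsilon^2 .$$

Take $\epsilon=c\min(1,\gamma^{-1}\sqrt{N/M})$. By Fano's inequality [23], any test misidentifies some $\omega$ with probability at least $1/2$. An estimate at distance less than $\epsilon/4$ from $P_2$ identifies $\omega$, which proves the first bound.

For the second, apply the first to $\hat P=\frac1N\mathbf 1\mathbf 1^\top+\hat v\hat v^\top$. Then use $\gamma\le2s\Delta$ and

$$\|L\hat v-\lambda_2\hat v\|\ge\Delta\sin\angle(\hat v,v_2)=\Delta\|\hat P-P_2\|.\qquad\blacksquare$$

For $M\ge N/(s\Delta)^2$, these bounds match Proposition 3 up to a constant and Proposition 2(a) up to $\sqrt{\log N}$, at fixed $\delta$. This is optimality over unrestricted spectra. The construction has a repeated eigenvalue, so it does not show that the factor $N$ in (15) is necessary when all the gaps are bounded below.

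## V. EXAMPLES

Two examples show that a sharper analysis of $S_M$ could not have produced these results.

**Topics of increasing age.** Let $N\ge3$, let $L$ have simple eigenvalues, and take a constant rate $\alpha$ with $T_k=k$. Here $s=\alpha$, and Proposition 2 recovers every eigenvector at rate $M^{-1/2}$.

Consider instead $H=M\,V^\top S_MV$. The entry $H_{11}$ tends to infinity. Every other entry converges almost surely, because its $k$th term has absolute mean at most $\sigma^2(1-\alpha\lambda_2)^k$. The limits of $H_{22}$ and $H_{33}$ are independent, and the latter has unbounded support. So the probability of the wrong order $H_{33}>H_{22}$ does not tend to zero.

The eigenvectors fail as well. By interlacing, all eigenvalues of $H$ except the largest, $\mu$, stay bounded. By the eigenvector equation, coordinates $2,\dots,N$ of the top eigenvector are $O(1/\mu)$, so its contribution to $H_{23}$ vanishes. If the other eigenvectors were consistent, then $H_{23}$ would tend to zero in probability. But its limit is almost surely nonzero, being a nondegenerate Gaussian given the variables $v_2^\top y_k$.

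**Two kinds of topics.** The sample covariance is suboptimal even under (5). Let $N=3$ and $L=I-\frac13\mathbf 1\mathbf 1^\top-\Delta uu^\top$, where $u=(1,-1,0)^\top/\sqrt2$ and $\Delta$ is small. Take $T_k=1$, with rate $1/2$ for $\lceil\Delta M\rceil$ snapshots and rate $1-\Delta$ for the rest. Then (5) holds with $\tau=\Delta/3$.

With $\sigma=1$, the difference $H_{22}-H_{33}$ is a sum of independent terms with total mean $O(M\Delta^2)$. Their variances sum to order $M\Delta$, and their absolute third central moments sum to $O(M\Delta)$. Let $\Delta\to0$ with $\Delta^{-1}\ll M\ll\Delta^{-3}$. By Lyapunov's central limit theorem, $\mathbb P(H_{22}>H_{33})\to1/2$. So $S_M$ needs at least order $\tau^{-3}$ snapshots to order these two modes, while order $\tau^{-2}$ suffices by (15).

## VI. CONCLUSION

The ordered eigenbasis of a Laplacian can be inferred from consensus snapshots at a nearly minimax rate, however long and however unequal the underlying processes are. The additive gap of [4] is a requirement of the sample covariance, and disappears once the snapshots are suitably normalized.

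Three matters are not settled here: (i) attaining the rate of Proposition 3 in polynomial time for all $M$; (ii) the exact dependence on $N$ when every gap is bounded below; and (iii) the effect of measurement noise, which hides the fast modes of late snapshots. Like the propositions of [4], our results concern the spectral step. Recovering the edge weights from it requires further information, such as sparsity.
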